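# Explicit Structurally-Subsampled Fourier Matrices with Uniform ℓ₁ Recovery at Sparsity $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The random demodulator multiplies a signal by random signs and keeps one sum from each block of consecutive samples. Bajwa, Sayeed and Nowak placed it in a larger family, the structurally-subsampled unitary matrices, in which only a random set of the block sums is retained. In this paper, we remove all of the randomness when the unitary matrix is a Fourier matrix. Fix $\varepsilon\in(0,1)$ and $C\ge1$, let the number of rows $n$ be sufficiently large, and let the signal length $p$ be at most $n^C$. For every division of the signal into at least $n$ equal blocks, we compute signs and $n$ blocks, deterministically and in polynomial time, such that basis pursuit recovers every $n^{1-\varepsilon}$-sparse vector. Recovery is stable in the $\ell_1$ norm and robust to noise. The result covers the demodulator itself, for which the earlier uniform guarantees for explicit sequences known to us stop at sparsity of order $\sqrt n$. We establish the robust null space property rather than the restricted isometry property, and the constants are very large.**

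## I. INTRODUCTION

### A. Background

Compressive sensing seeks to reconstruct a nearly sparse vector $\mathbf x\in\mathbb C^p$ from data $\mathbf y=\mathbf{Ax}+\mathbf w$, where $\mathbf A$ has $n\le p$ rows and $\|\mathbf w\|_2\le\eta$. The standard decoder is basis pursuit,

$$\mathbf x^\sharp\in\arg\min\{\|\mathbf z\|_1:\ \|\mathbf{Az}-\mathbf y\|_2\le\eta\}.\tag{1}$$

Its performance on all signals at once is governed by the following property (see [3, Ch. 4]).

*Definition 1:* A matrix $\mathbf A$ has the *robust null space property* of order $S$ with parameters $(\rho,\tau)$ if

$$\|\mathbf x_T\|_1\le\rho\|\mathbf x\|_1+\tau\|\mathbf{Ax}\|_2\qquad\text{for all }\mathbf x\in\mathbb C^p\text{ and all }|T|\le S.$$

Let $\sigma_S(\mathbf x)$ be the $\ell_1$ distance from $\mathbf x$ to the $S$-sparse vectors. When $\rho\le1/4$, Definition 1 gives

$$\|\mathbf x^\sharp-\mathbf x\|_1\le4\sigma_S(\mathbf x)+8\tau\eta.\tag{2}$$

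Indeed, let $T$ hold the $S$ largest entries of $\mathbf x$. Then $\mathbf h=\mathbf x^\sharp-\mathbf x$ satisfies $\|\mathbf h\|_1\le2\|\mathbf h_T\|_1+2\sigma_S(\mathbf x)$ and $\|\mathbf{Ah}\|_2\le2\eta$, and (2) follows.

Many random matrices satisfy Definition 1 with $S$ nearly linear in $n$, as a consequence of the restricted isometry property (RIP). Explicit matrices are harder to find. Coherence arguments reach only $S=O(\sqrt n)$. Bourgain et al. [5] passed this barrier for the RIP, and Kümmerle and Mixon [6] recently reached $S=n^{2/3-o(1)}$. For guarantees in the $\ell_1$ norm, adjacency matrices of lossless expanders reach almost linear sparsity [7], [8]. These constructions are free to choose the whole matrix. An acquisition device usually leaves the designer much less freedom.

### B. Structurally-Subsampled Fourier Matrices

We study the model of Bajwa, Sayeed and Nowak [1], with indices starting at zero.

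*Definition 2:* Let $p=mk$, and divide $\{0,\dots,p-1\}$ into $m$ consecutive blocks of length $k$. A generating sequence $\mathcal A_p\in\{\pm1\}^p$ defines an $m\times p$ row-mixing matrix $\mathbf R$, whose $i$-th row agrees with $\mathcal A_p$ on the $i$-th block and vanishes elsewhere. Given a unitary matrix $\mathbf U$ and a set $\Omega$ of $n$ blocks, the associated *structurally-subsampled unitary matrix* is

$$\mathbf A=\sqrt{m/n}\,(\mathbf{RU})_\Omega,$$

where the subscript selects rows.

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and let $\mathbf F_p$ have entries $p^{-1/2}e(t\omega/p)$. The choice $\mathbf U=\mathbf F_p$ with $n=m$ is the demodulator of Tropp et al. [2]. The choice $\mathbf U=\mathbf F_m\otimes\mathbf F_k$ describes multicarrier training with $k$ transmit antennas [1]. For random $\mathcal A_p$ and $\Omega$, the main theorem of [1] gives the RIP in both cases with $O(S\log^3p\log^2S)$ rows. For $k=1$, the count is now known to be $O(S\log(2S)\log(2p/S))$ [4].

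A device must run one particular sequence, and no efficient test is known for whether a given draw is good. To our knowledge, uniform guarantees for explicit demodulator or multiple-antenna training sequences have come from coherence (see, e.g., [10]), and so require $n$ to be of order $S^2$ or more.

The difficulty is that each block is measured only once. Cheraghchi and Indyk [9] implemented expanders by sampling a Walsh–Hadamard transform on several cosets of subgroups. A demodulator, however, cannot treat even one coset of small index uniformly. Suppose that $k\ge2$ and that the same $k$ signs are used on all blocks in a residue class modulo a divisor $h$ of $m$. Put on these blocks a fixed nonzero vector annihilated by the signs, and put zero elsewhere. The resulting signal has period $hk$, so the null space of $\mathbf{RF}_p$ contains a nonzero $hk$-sparse vector.

### C. Main Result

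*Theorem 1:* Fix $\varepsilon\in(0,1)$ and $C\ge1$. There exist $c>0$, $n_0$, and a deterministic algorithm running in time polynomial in $p$ with the following property. Given positive integers $m,k,n$ with

$$n_0\le n\le m,\qquad p=mk\le n^C,$$

the algorithm returns $\mathcal A_p\in\{\pm1\}^p$ and a set $\Omega$ of $n$ blocks. For both $\mathbf U=\mathbf F_p$ and $\mathbf U=\mathbf F_m\otimes\mathbf F_k$, the matrix of Definition 2 satisfies

$$\|\mathbf x_T\|_1\le n^{-c}\|\mathbf x\|_1+2\sqrt n\,\|\mathbf{Ax}\|_2\tag{3}$$

for all $\mathbf x\in\mathbb C^p$ and all $|T|\le n^{1-\varepsilon}$. In particular, for every $S\le n^{1-\varepsilon}$, every $\mathbf x$, and every noise vector of norm at most $\eta$, basis pursuit satisfies

$$\|\mathbf x^\sharp-\mathbf x\|_1\le4\sigma_S(\mathbf x)+16\sqrt n\,\eta.\tag{4}$$

*Remark 1:* The theorem covers the whole range of block lengths in [1], from plain subsampling ($k=1$) to the demodulator ($k=p/n$). The exponent of $n$ in the sparsity is arbitrarily close to the best possible value, one. At $S=n^{1-\varepsilon}$, the noise term in (4) exceeds the usual RIP bound $O(\sqrt S\,\eta)$ by a factor of order $n^{\varepsilon/2}$.

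The same proof splits the Fourier matrix into many *disjoint* sensing matrices.

*Theorem 2:* Fix $\varepsilon\in(0,1)$. There is $c>0$ such that, for all sufficiently large $p$, one can deterministically partition the rows of $\mathbf F_p$, in time polynomial in $p$, into at least $p^c$ sets with the following property. If $\mathbf x$ is annihilated by all rows in any one of the sets, then $\|\mathbf x_T\|_1\le p^{-c}\|\mathbf x\|_1$ for all $|T|\le p^{1-\varepsilon}$.

### D. Organization

Section II proves Theorems 1 and 2. Section III applies Theorem 1 to sub-Nyquist sampling and channel estimation. Section IV describes the limits of the results and the origins of the tools. One change-of-basis estimate is proved in the Appendix.

## II. PROOF OF THE MAIN RESULT

We will index the measurements by a vector space $\mathbb F_q^d$ and share them among $q$ hash functions. This requires a coloring of $\mathbb F_q^d$ with $q$ colors such that no function with a concentrated spectrum vanishes on a color class.

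The color of a point will be the value at that point of one of $q$ quadratic forms. The form is selected according to which cosets, from three fixed arrangements, contain the point. We show that a large Fourier coefficient forces many different forms to be selected, and that all but a few of the forms detect that coefficient.

Throughout this section, set

$$\alpha=\varepsilon/2,\qquad\gamma=\alpha/10,\qquad M=\lceil100/\alpha\rceil,\qquad d=M^{29}.$$

The prime $q$ is sufficiently large in terms of $\varepsilon$ and $C$, and implied constants depend only on $\varepsilon$ and $C$. Put $e_q(z)=e(z/q)$. For a function on a vector space over $\mathbb F_q$, write

$$f(t)=\sum_\xi\hat f(\xi)\,e_q(\xi\cdot t).$$

Then $\|\widehat{fg}\|_1\le\|\hat f\|_1\|\hat g\|_1$, and $\|\hat 1_W\|_1=1$ for every coset $W$ of a subspace.

First, we describe the hash functions. Let $Q=q^r$. Identify $\mathbb F_q^{rb'}$, in an $\mathbb F_q$-linear way, with the polynomials over $\mathbb F_Q$ of degree less than $b'$. For $y\in\mathbb F_Q$, let $\pi_y$ be the remainder modulo $(z-y)^b$, and let $L_y=\ker\pi_y$. We call this the *family with parameters $(r,b,b')$*. Its kernels have dimension $r(b'-b)$ over $\mathbb F_q$.

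For $b\le q$, the remainder carries the same information as the derivatives of orders $0,\dots,b-1$ at $y$. The main theorem of [11] can therefore be stated as follows.

*Theorem 3 (Kalev–Ta-Shma):* If $15\le b\le b'\le q$, then every set $T$ of such polynomials satisfies

$$\sum_{y\in\mathbb F_Q}|\pi_y(T)|\ge\Big(Q-\tfrac12b'(b+1)\,(Q|T|)^{1/(b+1)}\Big)|T|.$$

We use this theorem only through the next lemma, which bounds the interference at each frequency separately.

*Lemma 1:* Suppose that $15\le b\le b'=O(1)$ and $|T|\le Q^{(1-\alpha/2)b}$. For every nonnegative function $x$ on $\mathbb F_q^{rb'}$, there is $\beta:T\to[0,\infty)$ with

$$\sum_{\xi\in T}\beta(\xi)\le Q^{-\gamma}\|x\|_1$$

such that, for each $\xi\in T$,

$$\sum_{\lambda\in L_y\setminus\{0\}}x(\xi+\lambda)\le\beta(\xi)\tag{5}$$

for all but at most $Q^{1-\gamma}$ values of $y$.

*Proof:* Join each vector $\zeta$ to its $Q$ *buckets* $(y,\pi_y\zeta)$. By Theorem 3, any set $T'$ of size at most $2|T|$ meets at least $(1-\delta)Q|T'|$ buckets, where $\delta=b'(b+1)Q^{-\alpha/4}$.

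Take a nonempty $T_0\subseteq T$. Let $B$ consist of the vectors outside $T_0$ that share more than $2\delta Q$ of their buckets with $T_0$. Then $|B|<|T_0|$. Otherwise, $T_0$ together with $|T_0|$ elements of $B$ would meet fewer than $2(1-\delta)Q|T_0|$ buckets.

Among the edges leaving $T_0\cup B$, at most $2\delta Q|T_0\cup B|\le4\delta Q|T_0|$ end in a bucket met more than once. Hence at least half of the elements $\xi\in T_0$ have at most $8\delta Q$ such edges. For each of these elements, let $\mathcal Y_\xi$ be the set of $y$ for which $\xi$ is the only element of $T_0\cup B$ in its bucket.

The buckets selected in this way are distinct. A vector in $T_0\cup B$ lies in no selected bucket belonging to another vector. A vector outside $T_0\cup B$ lies in at most $2\delta Q$ selected buckets.

Start with $T_0=T$, remove the elements just treated, and repeat. There are at most $1+\log_2|T|=O(\log Q)$ rounds. Writing $I(\xi,y)$ for the left side of (5), we obtain

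$$\sum_{\xi\in T}\sum_{y\in\mathcal Y_\xi}I(\xi,y)=O(\delta Q\log Q)\,\|x\|_1.$$

Set $\beta(\xi)=Q^{-1+\alpha/8}\sum_{y\in\mathcal Y_\xi}I(\xi,y)$. Its sum over $T$ is $O(Q^{-\alpha/8}\log Q)\|x\|_1$. By Markov's inequality, (5) fails for at most $8\delta Q+Q^{1-\alpha/8}$ values of $y$. Both claims follow because $\gamma<\alpha/8$. ∎

Second, we arrange cosets so that they overlap little. The cells they cut out then have Fourier transforms of small $\ell_1$ norm.

*Lemma 2:* Let $\{L_y\}$ be a family of $Q\ge3$ subspaces of $\mathbb F_q^d$ of dimension $\ell$, where $\ell$ divides $d$ and $q^\ell\ge Q^2$. In time polynomial in $q^d$, one can choose a coset $W_y$ of each $L_y^\perp$ such that every *label* $Y(t)=\{y:t\in W_y\}$ has at most $4d/\ell$ elements. The *cells* $E_Y=\{t:Y(t)=Y\}$ satisfy

$$\sum_Y\|\hat1_{E_Y}\|_1\le Q^{8d/\ell},\tag{6}$$

and the same quantity bounds the number of nonempty cells.

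*Proof:* Choose the cosets one at a time, and let $N(t)$ count those chosen so far that contain $t$. Adding a uniformly random coset multiplies

$$\sum_t(1+q^\ell/Q)^{N(t)}$$

by $1+1/Q$ in expectation. At each step, choose a coset that minimizes this sum. The final sum is at most $3q^d\le q^{d+1}$. Since $q^\ell/Q\ge q^{\ell/2}$, we get $N(t)\le2(d+1)/\ell\le J$, where $J=4d/\ell$.

Inclusion–exclusion gives

$$1_{E_Y}=\sum_{Y'\supseteq Y,\ |Y'|\le J}(-1)^{|Y'\setminus Y|}\prod_{y\in Y'}1_{W_y}.$$

Each product has a Fourier transform of $\ell_1$ norm at most one. There are at most $(2Q+1)^J\le Q^{2J}$ pairs $(Y,Y')$, which proves (6). Every nonempty cell contributes at least one to that sum. ∎

Third, we convert three labels into the index of a quadratic form. Fix $J=O(1)$, and consider labels of size at most $J$ in finite sets $\mathcal Y_1,\mathcal Y_2,\mathcal Y_3$. Call a family of labels in $\mathcal Y_i$ *wide* if its union contains at least half of $\mathcal Y_i$. Call a set of triples $(Y_1,Y_2,Y_3)$ a *wide tree* if:

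- its first entries form a wide family;
- the second entries following any one of its first entries form a wide family;
- the third entries following any one of its initial pairs form a wide family.

*Lemma 3:* Suppose that $|\mathcal Y_i|\ge q$ for $i=1,2,3$. There is a polynomial-time computable map $\kappa$ from triples of labels to $\mathbb F_q$ that takes more than $q^{1-\gamma}$ values on every wide tree.

*Proof:* Given a set $I$ with $|I|\le q$, we can map $\mathcal Y_i$ to $I$ with fibers of size at most $2|\mathcal Y_i|/|I|$. The images of a wide family then cover at least a quarter of $I$. In particular, there are at least $|I|/(4J)$ distinct images.

We begin with the last two labels. Let $w=\lceil2(J+1)/\gamma\rceil$, let $D$ be a prime that is large in terms of $J$ and $\gamma$, and put $h=D^{1-\gamma/2}$. Map $\mathcal Y_2$ and $\mathcal Y_3$ as above to sets $I_2$ and $I_3$ of sizes $4JD$ and $4Jw$.

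Consider a table whose rows and columns are indexed by the subsets of size at most $J$ of $I_2$ and $I_3$, respectively. It has $N_2\le(4JD+1)^J$ rows, and its number $N_3$ of columns does not depend on $D$. Fill it with independent uniform elements of $\mathbb F_D$. The probability that some set of at most $h$ values contains $w$ entries from each of $D$ rows is at most

$$2^D\big(N_2N_3^wD^{-\gamma w/2}\big)^D\le\big(2N_2N_3^wD^{-J-1}\big)^D<1.$$

Fix a table for which this does not happen. It is a finite object that depends only on $J$ and $\gamma$, and exhaustive search finds it. Let $u(Y_2,Y_3)$ be its entry at the images of $Y_2$ and $Y_3$. On the pairs following any first entry of a wide tree, $u$ takes more than $h$ values.

Next let $\nu=\lfloor\log_Dq\rfloor$, and map $\mathcal Y_1$ as above to $\mathbb F_D^\nu$. By interpolation, compute a polynomial curve $P_{Y_1}:\mathbb F_D\to\mathbb F_D^\nu$ of degree at most $J$ through the image of $Y_1$. Define

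$$\kappa(Y_1,Y_2,Y_3)=P_{Y_1}\big(u(Y_2,Y_3)\big),$$

followed by a fixed injection of $\mathbb F_D^\nu$ into $\mathbb F_q$.

Let $\mathcal K\subseteq\mathbb F_D^\nu$ be the set of values taken on a wide tree. The curves of its first entries cover at least $D^\nu/4$ points, and each curve lies in $\mathcal K$ for more than $h$ parameter values. Put $\Delta=\lfloor h/(8J)\rfloor$. We claim that $|\mathcal K|\ge(\Delta/2)^\nu$.

If not, then for a large integer $\mu$,

$$|\mathcal K|\binom{2\mu+\nu-1}{\nu}<\binom{\mu\Delta+\nu}{\nu}.$$

By counting linear conditions, some nonzero polynomial $\Psi$ in $\nu$ variables, of degree at most $\mu\Delta$, vanishes to order at least $2\mu$ on $\mathcal K$. Compose a Hasse derivative of $\Psi$ of order less than $\mu$ with one of the curves. The result has degree at most $J\mu\Delta<\mu h$ and more than $h$ zeros of multiplicity at least $\mu$, so it is the zero polynomial.

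Thus $\Psi$ has multiplicity at least $\mu$ at $D^\nu/4$ or more points. The multiplicity Schwartz–Zippel lemma [12] states that the multiplicities of a nonzero polynomial over $\mathbb F_D^\nu$ sum to at most its degree times $D^{\nu-1}$. Here that bound is at most $\mu D^\nu/8$, a contradiction.

For large $D$ we have $\Delta/2\ge D^{1-3\gamma/4}$. Therefore $|\mathcal K|\ge(q/D)^{1-3\gamma/4}>q^{1-\gamma}$. ∎

These three lemmas give the coloring, which is the central step of the paper.

*Lemma 4:* In time polynomial in $q^d$, one can compute $\chi:\mathbb F_q^d\to\mathbb F_q$ with the following property. If $f$ vanishes on one of the sets $\chi^{-1}(v)$, then

$$\sum_{\xi\in T}|\hat f(\xi)|\le64\,q^{-\gamma}\|\hat f\|_1\qquad\text{whenever }|T|\le q^{(1-\alpha)d}.\tag{7}$$

*Proof:* We use four hash families on $\mathbb F_q^d$. Family $i$ has parameters $(r_i,(d-\ell_i)/r_i,d/r_i)$, where

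| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $r_i$ | $1$ | $M^{16}$ | $M^{24}$ | $1$ |
| $\ell_i$ | $M^{15}$ | $M^{23}$ | $M^{27}$ | $M^{28}$ |

It has $Q_i=q^{r_i}$ kernels $L^i_y$, each of size $K_i=q^{\ell_i}$. Since $(1-\alpha/2)(d-\ell_i)\ge(1-\alpha)d$, Lemma 1 applies to $T$ in all four families.

*The coloring.* For $i\le3$, apply Lemma 2 to obtain cosets $W^i_y$, labels $Y_i(t)$ and cells $E^i_Y$. In these three cases $r_id/\ell_i=\ell_i/M$, so the bound in (6) is at most $K_i$. Take $\kappa$ from Lemma 3 with $J=4d/\ell_1$.

For $s\in\mathbb F_q$, choose a basis $\lambda_1,\dots,\lambda_{\ell_4}$ of $L^4_s$, and let $\mathcal Q_s(t)=\sum_j(\lambda_j\cdot t)^2$. Define

$$\chi(t)=\mathcal Q_{s(t)}(t),\qquad s(t)=\kappa\big(Y_1(t),Y_2(t),Y_3(t)\big).$$

*A pointwise bound.* Let $f$ vanish on $\chi^{-1}(v)$, and normalize $\|\hat f\|_1=1$. Write $f_{Y_1\dots Y_j}$ for the product of $f$ with the indicators of $E^1_{Y_1},\dots,E^j_{Y_j}$. For $1\le i\le4$, put

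$$x_i=\sum_{Y_1,\dots,Y_{i-1}}|\hat f_{Y_1\dots Y_{i-1}}|,\qquad P_i=K_1\cdots K_{i-1},$$

so that $x_1=|\hat f|$ and $P_1=1$. By (6), $\|x_i\|_1\le P_i$. Let $\beta_i$ be given by Lemma 1 for family $i$ and the function $x_i$. We claim that every $\xi\in T$ satisfies

$$|\hat f(\xi)|\le16\sum_{i=1}^3P_i^2\beta_i(\xi)+16\,q^{1-\ell_4/2}P_4^2\beta_4(\xi).\tag{8}$$

Suppose that (8) fails at $\xi$. Set $a_1=|\hat f(\xi)|$ and $a_{i+1}=a_i/(2K_i^2)$. Then $a_i\ge a_1/(8P_i^2)$ for $i\le4$, and hence

$$\beta_i(\xi)<a_i/2\quad(i\le3),\qquad2q^{1-\ell_4/2}\beta_4(\xi)<a_4.\tag{9}$$

*Growing a wide tree.* Let $i\le3$, and suppose that $g=f_{Y_1\dots Y_{i-1}}$ satisfies $|\hat g(\xi)|\ge a_i$. If $t_y\in W^i_y$, then

$$\widehat{g1_{W^i_y}}(\xi)=\frac1{K_i}\sum_{\lambda\in L^i_y}e_q(\lambda\cdot t_y)\,\hat g(\xi+\lambda).$$

Since $|\hat g|\le x_i$, (5) and (9) show that this has modulus at least $a_i/(2K_i)$ for at least half of the values of $y$.

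The coset $W^i_y$ is a disjoint union of at most $K_i$ cells, all of whose labels contain $y$. For each such $y$, some label $Y_i\ni y$ therefore satisfies $|\hat f_{Y_1\dots Y_i}(\xi)|\ge a_{i+1}$. These labels form a wide family. Applying this argument for $i=1,2,3$ gives a wide tree on which

$$|\hat f_{Y_1Y_2Y_3}(\xi)|\ge a_4.\tag{10}$$

*Detecting the coefficient.* By Lemma 3, $\kappa$ takes more than $q^{1-\gamma}$ values on this tree. Some triple in the tree thus has a value $s$ for which (5) holds at $\xi$ in family 4. Let $g=f_{Y_1Y_2Y_3}$ for that triple.

On the support of $g$ we have $\chi=\mathcal Q_s$, so $g$ vanishes on the entire set $\{\mathcal Q_s=v\}$. Expanding the indicator of this set gives

$$g=-\sum_{j\in\mathbb F_q\setminus\{0\}}g\cdot e_q\big(j(\mathcal Q_s-v)\big).$$

By the evaluation of quadratic Gauss sums, the Fourier transform of each exponential here is supported on $L^4_s$ and has modulus $q^{-\ell_4/2}$ there. Since $|\hat g|\le x_4$,

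$$|\hat g(\xi)|\le q^{1-\ell_4/2}\big(|\hat g(\xi)|+\beta_4(\xi)\big).$$

It follows from (9) that $|\hat g(\xi)|\le2q^{1-\ell_4/2}\beta_4(\xi)<a_4$. This contradicts (10) and proves (8).

*Summation.* Summing (8) over $T$ yields

$$\sum_{\xi\in T}|\hat f(\xi)|\le16\big(q^{-\gamma}+P_2^3Q_2^{-\gamma}+P_3^3Q_3^{-\gamma}+P_4^3\,q^{1-\ell_4/2}\big).$$

For $i\ge2$ we have $P_i^3\le q^{6\ell_{i-1}}$. Moreover, $r_2=M\ell_1$, $r_3=M\ell_2$, $\ell_4=M\ell_3$, $\gamma M\ge10$ and $M\ge100$. Each of the last three terms in parentheses is therefore at most $q^{-1}$, and (7) follows. ∎

Finally, we relate $\mathbb F_q^d$ to the index set of Theorem 1. By Bertrand's postulate, choose a prime $q$ with $n\le q^d\le4^dn$. Let $H=\lceil m/n\rceil$, and write each $t\in\{0,\dots,p-1\}$ as

$$t=(iH+j)k+l,\qquad0\le i<n,\quad0\le j<H,\quad0\le l<k.$$

Thus $i$ indexes a group of at most $H$ consecutive blocks, $j$ a block within the group, and $l$ a position within the block.

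Let $d_1=\lceil\log_qH\rceil$ and $d_2=\lceil\log_qk\rceil$. Replacing $i,j,l$ by their base-$q$ digits defines an injection

$$\iota:\{0,\dots,p-1\}\to\mathbb G=\mathbb F_q^d\times\mathbb F_q^{d_1}\times\mathbb F_q^{d_2}.$$

We use the same letters for these integers and their digit vectors. Since $nH\le2m$, we have $|\mathbb G|=O(q^2p)$. Since $Hk\le p\le q^{Cd}$, the dimension $d'=d+d_1+d_2$ is $O(1)$.

Given $\mathbf x\in\mathbb C^p$, define $X:\mathbb G\to\mathbb C$ by $X(\iota(t))=\sqrt p\,(\mathbf{Ux})_t$, and by zero off the image of $\iota$.

*Lemma 5:* Let $\mathbf U$ be $\mathbf F_p$ or $\mathbf F_m\otimes\mathbf F_k$. Suppose that $\sum_{\zeta\in T'}|\hat X(\zeta)|\le\theta\|\hat X\|_1$ for all $|T'|\le q^{(1-\alpha)d}$. Then

$$\|\mathbf x_T\|_1\le(\log p)^{O(1)}(\theta+q^{-1})\,\|\mathbf x\|_1\qquad\text{for all }|T|\le n^{1-\varepsilon}.$$

The proof is given in the Appendix.

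*Proof of Theorem 1:* We first construct a sign pattern with a flat spectrum. Obtain $\phi:\mathbb F_q\to\{\pm1\}$ from the Legendre symbol by changing its values at zero and at $\lceil\sqrt q/8\rceil$ nonresidues to $+1$. The changes sum to a number between $\sqrt q/4$ and $\sqrt q/2$. The Gauss sums of the Legendre symbol vanish at frequency zero and have modulus $\sqrt q$ elsewhere. Therefore

$$\frac{\sqrt q}4\le\Big|\sum_{z\in\mathbb F_q}\phi(z)e_q(\omega z)\Big|\le2\sqrt q\qquad\text{for every }\omega\in\mathbb F_q.\tag{11}$$

For $l\in\mathbb F_q^{d_2}$, let $\varphi(l)$ be the product of $\phi$ over the coordinates of $l$.

Now take the hash family with parameters $(1,d,d')$. Write a frequency of $\mathbb G$ as $\zeta=(\xi,\omega)$, where $\xi\in\mathbb F_q^d$ holds the $d$ lowest coefficients of the corresponding polynomial. Reduction modulo $(z-y)^d$ fixes polynomials of degree less than $d$. Hence

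$$\pi_y(\xi,\omega)=\xi+N_y\omega$$

for a $d\times(d_1+d_2)$ matrix $N_y$ over $\mathbb F_q$.

*The design.* For each $i\in\mathbb F_q^d$, compute

$$(j_i,\tau_i)=N_{\chi(i)}^{\mathsf T}\,i\in\mathbb F_q^{d_1}\times\mathbb F_q^{d_2}.$$

If $(i,j_i)$ indexes an existing block, put that block in $\Omega$ and give its $l$-th position the sign $\varphi(l-\tau_i)$, with subtraction in $\mathbb F_q^{d_2}$. This selects at most one block from each group, and so at most $n$ blocks. Set all other signs to $+1$, and complete $\Omega$ to $n$ blocks arbitrarily. Every step takes time polynomial in $p$.

*The null space.* Suppose that $\mathbf{Ax}=\mathbf 0$, and define

$$Z(i,j,\tau)=\sum_{l\in\mathbb F_q^{d_2}}\varphi(l-\tau)X(i,j,l),\qquad f_y(i)=Z(i,N_y^{\mathsf T}i).$$

If $\chi(i)=y$, then $f_y(i)=0$: either it is a multiple of an entry of $\mathbf{Ax}$, or the block $(i,j_i)$ does not exist and $X(i,j_i,\cdot)=0$. Thus Lemma 4 applies to every $f_y$. Moreover,

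$$\hat f_y(\xi)=\sum_{\zeta:\ \pi_y\zeta=\xi}\hat Z(\zeta),\qquad\|\hat f_y\|_1\le\|\hat Z\|_1.$$

Let $|T'|\le q^{(1-\alpha)d}$, and take $\beta$ from Lemma 1 for this set and the function $|\hat Z|$. Put $T''=\{\zeta\in T':|\hat Z(\zeta)|>2\beta(\zeta)\}$.

For each $\zeta\in T''$ and at least $q/2$ values of $y$, the other coefficients in the bucket of $\zeta$ have total modulus less than $|\hat Z(\zeta)|/2$. In that case $|\hat f_y(\pi_y\zeta)|\ge|\hat Z(\zeta)|/2$, and no other element dominates the same bucket in this way. By Lemma 4,

$$\frac q4\sum_{\zeta\in T''}|\hat Z(\zeta)|\le\sum_{y\in\mathbb F_q}\ \sum_{\xi\in\pi_y(T')}|\hat f_y(\xi)|\le64\,q^{1-\gamma}\|\hat Z\|_1.$$

The set $T'\setminus T''$ contributes at most $2q^{-\gamma}\|\hat Z\|_1$. Consequently,

$$\sum_{\zeta\in T'}|\hat Z(\zeta)|\le258\,q^{-\gamma}\|\hat Z\|_1.$$

By (11), $\hat Z$ is the product of $\hat X$ and a nonvanishing multiplier whose moduli differ by a factor of at most $8^{d_2}=O(1)$. The hypothesis of Lemma 5 therefore holds with $\theta=O(q^{-\gamma})$. With $c=\gamma/(2d)$ and $n_0$ large, we conclude that

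$$\|\mathbf x_T\|_1\le n^{-c}\|\mathbf x\|_1\qquad\text{whenever }\mathbf{Ax}=\mathbf 0\text{ and }|T|\le n^{1-\varepsilon}.\tag{12}$$

*Robustness.* The rows of $\mathbf R$ have disjoint supports, so $\mathbf{AA}^{\mathsf H}=(p/n)\mathbf I$. Decompose an arbitrary $\mathbf x$ as $\mathbf x'+\mathbf x''$, with $\mathbf x'$ in the null space and $\mathbf x''$ orthogonal to it. Then

$$\|\mathbf x''\|_1\le\sqrt p\,\|\mathbf x''\|_2=\sqrt n\,\|\mathbf{Ax}\|_2.$$

Applying (12) to $\mathbf x'$ gives $\|\mathbf x_T\|_1\le n^{-c}\|\mathbf x\|_1+(1+n^{-c})\|\mathbf x''\|_1$, which proves (3). For $n_0$ large we have $n^{-c}\le1/4$, and (4) follows from (2). ∎

*Proof of Theorem 2:* Take $m=n=p$ and $k=1$, so that $\mathbb G=\mathbb F_q^d$. Partition the rows according to the value of $\chi(\iota(t))$. If the rows of color $v$ annihilate $\mathbf x$, then $X$ vanishes on all of $\chi^{-1}(v)$, since it also vanishes off the image of $\iota$. Lemmas 4 and 5 give the stated inequality with $c=\gamma/(2d)$. In particular, none of the $q\ge p^{1/d}\ge p^c$ sets is empty. ∎

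## III. APPLICATION: DETERMINISTIC SUB-NYQUIST SAMPLING AND TRAINING

### A. Problem Setup

Consider the multitone model of [2],

$$\psi(t)=\sum_{-p/2<\omega\le p/2}v_\omega\,e(\omega t),\qquad0\le t<1,$$

where the frequencies $\omega$ are integers. A demodulator multiplies $\psi$ by a waveform $a(t)$ that equals the $j$-th element of $\mathcal A_p$ on $[j/p,(j+1)/p)$. It then integrates over $m$ equal windows, where $m$ divides $p$:

$$y_i=\sqrt p\int_{i/m}^{(i+1)/m}a(t)\psi(t)\,dt+w_i,\qquad\|\mathbf w\|_2\le\eta.$$

Put $g_\omega=\int_0^1e(\omega s/p)\,ds$ and $x_\omega=g_\omega v_\omega$. Then $2/\pi\le|g_\omega|\le1$, and integration over each interval of length $1/p$ gives $\mathbf y=\mathbf{RF}_p\mathbf x+\mathbf w$.

### B. A Deterministic Demodulator

**Waveform:** Use the sequence of Theorem 1 with $n=m$.

**Reconstruction:** Solve (1), and set $v^\sharp_\omega=x^\sharp_\omega/g_\omega$.

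*Theorem 4:* Fix $\varepsilon\in(0,1)$ and $C\ge1$. Suppose that $m\ge n_0$ divides $p$, that $p\le m^C$, and that $S\le m^{1-\varepsilon}$. Then every signal in the above model satisfies

$$\|\mathbf v^\sharp-\mathbf v\|_1\le2\pi\,\sigma_S(\mathbf v)+8\pi\sqrt m\,\eta.$$

*Proof:* We have $\sigma_S(\mathbf x)\le\sigma_S(\mathbf v)$ and $\|\mathbf v^\sharp-\mathbf v\|_1\le(\pi/2)\|\mathbf x^\sharp-\mathbf x\|_1$. Now apply (4). ∎

Under these assumptions, one mixer and one integrator driven by a fixed binary waveform recover every signal with at most $m^{1-\varepsilon}$ tones from $m$ noiseless samples.

### C. Multiple-Antenna Training

The channel model of [1, Sec. III] has $N_T$ transmit antennas, $N_R$ receive antennas, $N_o$ subcarriers and training energy $\mathcal E$. Take $m=N_o$ and $k=N_T$, and suppose that $n_0\le n\le N_o$ and $N_oN_T\le n^C$. Use the set $\Omega$ of Theorem 1 as the pilot subcarriers. On each pilot, transmit the corresponding block of $\mathcal A_p$, scaled by $n^{-1/2}$.

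After zero padding and a permutation of coordinates, each of the $N_R$ columns $\mathbf h$ of the channel matrix is observed as

$$\sqrt{\mathcal E/N_T}\,\mathbf{Ah}+\mathbf z,$$

where $\mathbf U=\mathbf F_m\otimes\mathbf F_k$ and $\mathbf z$ is standard complex Gaussian noise. A Chernoff bound gives $\Pr(\|\mathbf z\|_2^2>2n)\le(2/\mathrm e)^n$. Rescale the data and apply (4) with $\eta=\sqrt{2nN_T/\mathcal E}$. With probability at least $1-N_R(2/\mathrm e)^n$ over the noise alone, all columns satisfy

$$\|\mathbf h^\sharp-\mathbf h\|_1\le4\sigma_S(\mathbf h)+23\,n\sqrt{N_T/\mathcal E}\qquad\text{for }S\le n^{1-\varepsilon}.$$

This uses one training symbol. Both the number of taps and the number of pilots may be as large as $N_o$.

## IV. DISCUSSION

For Fourier matrices of size polynomial in $n$, Theorem 1 shows that neither source of randomness in [1] is needed for uniform $\ell_1$ recovery at sparsity $n^{1-\varepsilon}$. Its conclusion is weaker in kind than that of [1]: we do not prove the RIP, and we do not obtain the $\ell_2$ error bounds that follow from it. In particular, the theorem does not improve the explicit RIP exponent of [6]. It also does not cover arbitrary incoherent unitary matrices. Since $q$ must be large and $n$ is comparable to $q^d$, the construction is of asymptotic interest only.

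Several ingredients come from earlier work. The link between lossless expansion and $\ell_1$ recovery is due to Berinde et al. [7], and Lemma 1 is a pointwise variant of the usual collision count. Cheraghchi and Indyk [9] realized linear lossless condensers by sampling on cosets. They obtained almost linear sample complexity for the Walsh–Hadamard transform when the samples can be chosen freely. Their paper is the closest to ours in method, and the functions $f_y$ in the proof of Theorem 1 follow their idea.

Lemma 3 is a condensing statement for the block sources of Chor and Goldreich [14]. Doron et al. [15] discovered that such sources can be condensed deterministically, and Goodman, Li and Zuckerman [16] treated long blocks. We included a direct proof of the case needed here. Its second half uses the curve merger of Dvir and Wigderson [13], analyzed by the method of multiplicities of [12]. Perturbations of the Legendre symbol with a flat spectrum also appear in [17]. Nonconstructive splittings of bounded orthonormal systems, with stronger norm estimates than those of Theorem 2, are studied in [18].

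The new step is Lemma 4. Expander constructions let the analysis choose a good hash function for each signal, whereas a demodulator must commit each block to a single measurement in advance. The coloring reconciles the two by making the choice depend on the block, through cells whose Fourier transforms have small $\ell_1$ norm. We leave open whether an explicit generating sequence can give the RIP itself at sparsity $n^{1-\varepsilon}$.

## APPENDIX
## PROOF OF LEMMA 5

Summing a geometric series gives the standard estimate

$$\sum_{j=0}^{h-1}\Big|\frac1h\sum_{t\in I}e\big((\vartheta-j/h)t\big)\Big|=O(\log2h)\tag{13}$$

for every real $\vartheta$ and every interval $I\subseteq\{0,\dots,h-1\}$.

Put $u_\omega(t)=\sqrt p\,\mathbf U_{t\omega}$ and

$$V_{\omega\zeta}=\frac1p\sum_{t=0}^{p-1}e_q\big(\zeta\cdot\iota(t)\big)\,\overline{u_\omega(t)}.$$

Orthogonality and the definition of $X$ give

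$$x_\omega=\sum_\zeta V_{\omega\zeta}\hat X(\zeta),\qquad\hat X(\zeta)=\frac p{|\mathbb G|}\sum_\omega\overline{V_{\omega\zeta}}\,x_\omega.\tag{14}$$

We claim that, for some $\Lambda=(\log p)^{O(1)}$,

$$\max_\zeta\sum_\omega|V_{\omega\zeta}|\le\Lambda,\qquad\frac p{|\mathbb G|}\max_\omega\sum_\zeta|V_{\omega\zeta}|\le\Lambda.\tag{15}$$

For the first bound, define the *cost* of a function on $\mathbb Z$ as the infimum of $\sum|c_j|$ over its finite expansions $\sum c_je(\vartheta_jt)$ with real $\vartheta_j$. Cost is submultiplicative. By (13), precomposition with $t\mapsto t\bmod h$ increases the cost by a factor $O(\log2h)$. The same holds for $t\mapsto\lfloor t/h\rfloor$, because

$$e(\vartheta\lfloor t/h\rfloor)=e(\vartheta t/h)\,e\big(-\vartheta(t\bmod h)/h\big).$$

Each of the $O(1)$ digits of $\iota(t)$ is obtained from $t$ by at most four such operations, all with $\log h=O(\log p)$. Thus $e_q(\zeta\cdot\iota(t))$ agrees on $\{0,\dots,p-1\}$ with a function of cost $(\log p)^{O(1)}$. By (13), each $e(\vartheta t)$ has coefficients of total modulus $O(\log^2p)$ in either basis $\{u_\omega\}$. This proves the first bound.

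For the second bound, note that $(p/|\mathbb G|)\sum_\zeta|V_{\omega\zeta}|$ is the $\ell_1$ norm of the Fourier transform of $u_\omega$, transported to $\mathbb G$ and extended by zero. For both choices of $\mathbf U$, the phase of $u_\omega(t)$ is a real linear form in the digits of $\iota(t)$.

Write $m=i_0H+j_0$ with $0\le j_0<H$. The image of $\iota$ is

$$\big(\{i<i_0,\ j<H\}\cup\{i=i_0,\ j<j_0\}\big)\times\{l<k\}.$$

Splitting each inequality according to the leading digit at which its two sides differ expresses this set as a disjoint union of $O(1)$ products of digit intervals. Applying (13) in each coordinate proves the second bound.

By (14) and (15), $\|\hat X\|_1\le\Lambda\|\mathbf x\|_1$. Given $|T|\le n^{1-\varepsilon}$, set $\rho_\zeta=\sum_{\omega\in T}|V_{\omega\zeta}|$. Then

$$\rho_\zeta\le\Lambda,\qquad\sum_\zeta\rho_\zeta\le\Lambda|T|\,|\mathbb G|/p\le q^3|T|.$$

The set $T'=\{\zeta:\rho_\zeta>1/q\}$ therefore satisfies

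$$|T'|\le q^4|T|\le q^{4+(1-2\alpha)d}\le q^{(1-\alpha)d}.$$

Using (14) and the hypothesis of the lemma, we conclude that

$$\|\mathbf x_T\|_1\le\sum_\zeta\rho_\zeta|\hat X(\zeta)|\le(\Lambda\theta+q^{-1})\|\hat X\|_1\le\Lambda(\Lambda\theta+q^{-1})\|\mathbf x\|_1.\qquad∎$$
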